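# The Exact Minimaxity of Ordinary Least Squares Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ensemble of ordinary least squares predictors can subsample both the features and the examples of its training data. Feature subsampling acts like a ridge penalty, while blind example subsampling cannot improve on a single least squares fit. We ask what example subsampling can achieve when its probabilities may depend on the responses. For a known noise density with finite variance, we show that such an ensemble can be *exactly minimax on every design* if and only if the density is symmetric and unimodal. The reason is a finite-sample identity that writes the Pitman estimator as an average of subsampled least squares fits, with nonnegative weights obtained by lifting the residuals to three dimensions. The same identity locates the centroid of any intersection of slabs. It also yields dimension-free guarantees for finite ensembles and, when features are subsampled too, exact representations of posterior means.

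## 1 INTRODUCTION

*Bagging* (Breiman, 1996) averages predictors that are trained on random subsamples of the data. LeJeune, Javadi, and Baraniuk (2020) analyzed a linear version in which each member is the ordinary least squares (OLS) fit to a random submatrix of the data matrix. They found that the two kinds of subsampling behave very differently. Tuning the fraction of *features* recovers the optimal asymptotic risk of ridge regression. The fraction of *examples* drops out of the large-ensemble risk, as long as each member has more examples than features. Later work has given precise asymptotics for ridgeless, regularized, and robust members, again with subsamples chosen blindly (Patil et al., 2023; Koriyama et al., 2024; Bellec and Koriyama, 2024).

There is a simple reason why blind example subsampling does not help OLS. The resulting ensemble is linear and unbiased, so the Gauss–Markov theorem applies. Yet OLS can be far from optimal when the noise is not Gaussian. For a location parameter with noise uniform on $[-1,1]$, the sample mean has risk $1/(3n)$. The midrange has risk $2/((n+1)(n+2))$, and it is the average of two OLS fits on *adaptively chosen* examples.

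LeJeune et al. close by proposing unequal, possibly adaptive, mixing weights as a way to exploit sparsity among the features. We turn this proposal toward the examples and ask: **for which noise distributions can a choice of examples, followed only by least squares and averaging, match the best of all estimators?** The answer, given in Theorem 3.5, involves no asymptotics and no distributional assumption on the design.

**Theorem (informal statement).** *An example-subsampled OLS ensemble can attain the exact minimax risk on every design if and only if the noise density is symmetric and unimodal.*

The closest earlier results descend from Jacobi (1841), whose formula writes a weighted least squares fit as a convex combination of exact fits to square subsystems. This formula underlies *elemental regression* (Mayo and Gray, 1997) and *volume sampling* (Dereziński and Warmuth, 2018). Ben-Tal and Teboulle (1990) extended the convex hull property to *minimizers* of increasing functions of the absolute residuals, which covers maximum likelihood. For features, Leamer and Chamberlain (1976) wrote the posterior mean under an independent Gaussian prior as an average of subset regressions.

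The minimax estimator of Pitman (1939) is the *mean* of the likelihood, so results about minimizers do not apply to it. Jacobi's formula does apply when the noise is a scale mixture of Gaussians (Andrews and Mallows, 1974), because one can condition on the hidden variances. That argument misses every density with lighter than Gaussian tails, including all bounded noise. Beyond scale mixtures, the closest result we know is scalar: under a symmetric unimodal prior, the posterior mean of a Gaussian location shrinks toward zero (Andrews et al., 1972; see also Kim et al., 2022).

Our proof adds two auxiliary dimensions to every residual. We borrow this device from Royen's (2014) proof of the Gaussian correlation inequality. It is also a form of the dimensional reduction of Parisi and Sourlas (1979). To our knowledge, the resulting representation of the Pitman estimator is new.

**Contributions.** **[C1]** We prove that under symmetric unimodal noise the Pitman estimator is an OLS ensemble on every design, and that no other noise of finite variance has this property (Section 3). **[C2]** For a class of such densities, we give a sampling scheme whose $k$-member ensemble is within a factor $1+O(1/k)$ of minimax, uniformly in the dimensions and the design (Section 4.1). **[C3]** We extend the representation to joint example and feature subsampling, and obtain exact risk formulas for finite ensembles (Sections 4.2 and 4.3).

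## 2 ADAPTIVE ENSEMBLES OF ORDINARY LEAST SQUARES PREDICTORS

We observe
$$y=X\beta+z,$$
where $X\in\mathbb R^{n\times p}$ is fixed, with rows $x_i^\top$. Until Section 4.2, $X$ has rank $p$. The $z_i$ are i.i.d. with a known density $f$ of finite variance. For a fixed positive definite test covariance $\Sigma$, the *risk* of an estimator is
$$R(\hat\beta;\beta)=\mathbb E\|\hat\beta-\beta\|_\Sigma^2,\qquad \|v\|_\Sigma^2=v^\top\Sigma v.$$

For $T\subseteq[n]$, let $X_T$ and $y_T$ consist of the rows indexed by $T$. When $X_T$ has rank $p$, the corresponding member is $\hat\beta_T=X_T^\dagger y_T$, where $\dagger$ denotes the pseudoinverse. An *ensemble* is an estimator
$$\hat\beta^{\rm ens}=\sum_T\mu_T\hat\beta_T,$$
where the probability vector $\mu$ may depend on $X$, on $y$, and on external randomness. This includes averages of $k$ sampled members and their limits as $k\to\infty$. Equivalently, an ensemble is an estimator with values in the polytope
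$$H(y)=\operatorname{conv}\{\hat\beta_T:\operatorname{rank}X_T=p\},$$
since measurable weights are obtained by taking the representation of least norm. Note that $H(y+Xb)=H(y)+b$.

Our benchmark is the *Pitman estimator*
$$\hat\beta^*=\frac{\int b\prod_i f(y_i-x_i^\top b)\,db}{\int\prod_i f(y_i-x_i^\top b)\,db}.$$
Let $w=X^\dagger z$ be the OLS error and $r=z-Xw=y-XX^\dagger y$ the OLS residual. A change of variables gives
$$\hat\beta^*=X^\dagger y-\mathbb E[w\mid r].\tag{1}$$
In particular, almost surely both integrals converge absolutely and the denominator is positive. The estimator is unbiased, with constant risk $R_*=\mathbb E\|w-\mathbb E[w\mid r]\|_\Sigma^2$.

## 3 MINIMAX ENSEMBLE RISK

We first reduce our question to geometry. The first claim below is classical (Girshick and Savage, 1951), and the second follows from the same averaging argument. All proofs are in the Appendix.

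**Lemma 3.1 (cost of ensembling).** *The minimax risk over all estimators is $R_*$. The minimax risk over ensembles is attained and equals*
$$R_*+\mathbb E\big[\operatorname{dist}_\Sigma^2(\hat\beta^*,H(y))\big].$$

We therefore need to decide when $\hat\beta^*\in H(y)$. Call an even function $\mathbb R\to[0,\infty]$ a *profile* if it is finite and nonincreasing on $(0,\infty)$. Call a profile *smooth* if it is also $C^1$ on $(0,\infty)$ and tends to zero at infinity. A density is *symmetric unimodal* if it agrees almost everywhere with a profile. It will be useful to let each example have its own profile.

**Assumption 3.2 (unimodal likelihood).** The matrix $X$ has rank $p$, the functions $f_1,\dots,f_n$ are profiles, and $y$ is such that
$$Z=\int\prod_i f_i(y_i-x_i^\top b)\,db,\qquad m=\frac1Z\int b\prod_i f_i(y_i-x_i^\top b)\,db$$
converge absolutely, with $Z>0$.

Now replace the parameter $b$ by a triple $B=(b_1,b_2,b_3)\in\mathbb R^{p\times3}$, and define the *lifted residuals*
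$$\rho_i(B)=\sqrt{(y_i-x_i^\top b_1)^2+(x_i^\top b_2)^2+(x_i^\top b_3)^2}.$$
For smooth profiles, set
$$\omega_i(v)=-\frac{f_i'(v)}{vf_i(v)}\ge0,\qquad D(B)=\operatorname{diag}\big(\omega_i(\rho_i(B))\big),$$
with $\omega_i=0$ where $f_i=0$. These are the weights of iteratively reweighted least squares, evaluated at the lifted residuals. We write $\hat\beta_D=(X^\top DX)^{-1}X^\top Dy$ for the weighted least squares fit.

**Lemma 3.3 (lifting).** *Suppose that Assumption 3.2 holds with smooth profiles and that $X$ has no zero row. Then*
$$q(B)=\frac{\det(X^\top D(B)X)}{(2\pi)^pZ}\prod_i f_i(\rho_i(B))$$
*is a probability density on $\mathbb R^{p\times3}$, and $m=\mathbb E_{B\sim q}[\hat\beta_{D(B)}]$. Equivalently, $m=\sum_{|T|=p}\mu_T\hat\beta_T$, where the sum runs over invertible $X_T$ and $\mu$ is the probability vector*
$$\mu_T=\frac{\det(X_T)^2}{(2\pi)^pZ}\int\prod_{i\in T}\frac{-f_i'(\rho_i)}{\rho_i}\prod_{i\notin T}f_i(\rho_i)\,dB.\tag{2}$$

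Thus the Pitman estimator is a mixture of weighted least squares fits even when the noise is not a mixture of Gaussians. For Gaussian noise, (2) reduces to volume sampling. The reason for three dimensions is that each extra Gaussian integral contributes a factor $\det(X^\top DX)^{-1/2}$, so two of them supply the denominator in Jacobi's formula. Unimodality is what makes the weights nonnegative.

Since $H(y)$ does not depend on the profiles, we can remove smoothness by taking limits.

**Theorem 3.4 (ensemble representation).** *Under Assumption 3.2, $m\in H(y)$.*

Our main result adds the converse, which needs no regularity of $f$.

**Theorem 3.5.** *Fix $n>p\ge1$ and a noise density $f$ with finite variance. The following are equivalent.*

- **(a)** *The density $f$ is symmetric unimodal.*
- **(b)** *For every $X\in\mathbb R^{n\times p}$ of rank $p$, the Pitman estimator almost surely equals an OLS ensemble.*
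- **(c)** *For every such $X$, some OLS ensemble is minimax among all estimators.*

Taking each profile in Theorem 3.4 to be the indicator of an interval gives a purely geometric statement.

**Corollary 3.6.** *Let $P=\{b:|y_i-x_i^\top b|\le a_i\text{ for all }i\}$ be a bounded intersection of slabs with nonempty interior. Whatever the widths $a_i$, the centroid of $P$ lies in the convex hull of the vertices of the arrangement of midplanes $\{b:x_i^\top b=y_i\}$.*

## 4 DISCUSSION

### 4.1 Convergence

Let $\hat\beta^{\rm ens}_k$ average $k$ members that are i.i.d. given $y$, with conditional mean $\hat\beta^*$. Then
$$R(\hat\beta^{\rm ens}_k;\beta)=R_*+\frac1k\,\mathbb E\|\hat\beta_T-\hat\beta^*\|_\Sigma^2.\tag{3}$$
The members in (2) use only $p$ examples each, so the last expectation can be large. When the weight function $\omega$ of $f$ is bounded, Lemma 3.3 lets us use larger members.

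Suppose that $f$ is a positive smooth profile with $0<\ell\le\omega\le L$, and discard any zero rows of $X$. To generate a member, draw $B\sim q$, set $\theta_i=\omega(\rho_i(B))/(2L)$, and draw $T$ with probability proportional to
$$\det(X_T^\top X_T)\prod_{i\in T}\theta_i\prod_{i\notin T}(1-\theta_i).\tag{4}$$
This is coin-flip subsampling with the determinantal correction of Dereziński and Mahoney (2019).

**Proposition 4.1.** *Under this scheme, $\mathbb E[\hat\beta_T\mid y]=\hat\beta^*$, and for every $\beta$,*
$$R(\hat\beta^{\rm ens}_k;\beta)\le\Big(1+\frac{4(L/\ell)^2}{k}\Big)R_*.$$

The number of members needed is therefore independent of $n$, $p$, $X$, and $\Sigma$. The hypothesis covers contaminated Gaussian noise. It also covers densities with non-monotone $\omega$, which are not scale mixtures.

### 4.2 Feature Subsampling and Priors

A prior on $\beta_j$ acts as an extra example asserting that $\beta_j=0$, and fitting that example exactly amounts to dropping feature $j$. Theorem 3.4 therefore extends to the submatrix ensembles of LeJeune et al.

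Let $X$ now have any shape and rank. Write $X_{TS}$ for the submatrix with rows $T$ and columns $S$. Let $\hat\beta_{S,T}$ equal $X_{TS}^\dagger y_T$ on $S$ and zero elsewhere. It is the zero vector if $S$ or $T$ is empty.

**Theorem 4.2.** *Let $f$ be symmetric unimodal. Let $\beta$ be independent of $z$, with independent coordinates of finite variance, each a mixture of a point mass at zero and a symmetric unimodal density. Then almost surely $m=\mathbb E[\beta\mid y]$ is a convex combination of the fits $\hat\beta_{S,T}$. Moreover:*

- **(i)** *If the noise is Gaussian, it suffices to use the fits $\hat\beta_{S,[n]}$ on linearly independent columns.*
- **(ii)** *If $\beta\sim\mathcal N(0,\tau^2I_p)$, it suffices to use the minimum-norm interpolators $\hat\beta_{[p],T}$ on linearly independent rows.*

So a large ensemble is exactly Bayes optimal for every design and every test covariance. The two kinds of subsampling now play symmetric roles. Example subsampling is unnecessary when the noise is Gaussian, and feature subsampling is unnecessary when the prior is isotropic Gaussian.

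### 4.3 Exact Risk of Finite Ensembles

In both special cases above, the members are orthogonal projections of a common vector, which determines their variance.

**Proposition 4.3.** *Let $\hat\beta^{\rm ens}_k$ average $k$ members drawn independently, given $y$, from weights that represent $m$. In case (i) of Theorem 4.2,*
$$\mathbb E\|X(\hat\beta^{\rm ens}_k-\beta)\|^2=\Big(1+\frac1k\Big)\,\mathbb E\|X(m-\beta)\|^2.\tag{5}$$
*In case (ii), if $\operatorname{rank}X=n\le p$ and $R_{\rm B}=\mathbb E\|m-\beta\|^2$, then*
$$\mathbb E\|\hat\beta^{\rm ens}_k-\beta\|^2=R_{\rm B}+\frac{R_{\rm B}-(p-n)\tau^2}{k}.\tag{6}$$

Cui and Yang (2026) obtain a $1/k$ rate for orthogonal designs, relative to the best deterministic mixing weights at a fixed signal. Equation (5) is an equality, holds for every design, and compares with the Bayes estimator.

At $k=1$, it says that selecting features and refitting by OLS can achieve twice the in-sample Bayes risk. This factor cannot be improved in general. If $X=I$ and both $\beta$ and $z$ are standard Gaussian, every subset fit is at distance $\|y\|/2$ from $m=y/2$, so every selection rule has exactly twice the Bayes risk.

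## 5 FUTURE DIRECTIONS

### 5.1 Computation

Our weights require knowledge of $f$ and a draw from a density in $3p$ dimensions. We do not claim that this is easier than computing $\hat\beta^*$ directly. It would be useful to know when $q$ can be sampled efficiently, and whether Proposition 4.1 has an analogue for unbounded $\omega$.

### 5.2 Typical Designs

The necessity in Theorem 3.5 concerns optimality on all designs, and its proof uses a design in which two examples determine a coefficient. On a typical design with $n\gg p$, the polytope $H(y)$ is large and may contain $\hat\beta^*$ for other noise densities as well. Lemma 3.1 reduces the cost of ensembling in that setting to an expected squared distance, which remains to be evaluated.

## A USEFUL LEMMAS

We rely on two standard facts, whose short proofs are in Section F. Write $d^I=\prod_{i\in I}d_i$.

**Lemma A.1 (Jacobi).** *Let $A\in\mathbb R^{N\times p}$, $c\in\mathbb R^N$, and $D=\operatorname{diag}(d)$ with $d\ge0$. Summing over the $p$-subsets $I$ with $A_I$ invertible,*
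$$\det(A^\top DA)=\sum_I d^I\det(A_I)^2,\qquad \operatorname{adj}(A^\top DA)A^\top Dc=\sum_I d^I\det(A_I)^2A_I^{-1}c_I.$$
*In particular, the second expression vanishes whenever the first does.*

**Lemma A.2.** *Every compactly supported $F\in C^1[0,\infty)$ is a limit of linear combinations of $e^{-t},e^{-2t},\dots$ in the norm $\|F\|_*=\sup_{t\ge0}e^t(|F(t)|+|F'(t)|)$.*

## B PROOF OF LEMMA 3.1 (COST OF ENSEMBLING)

Let $K(y)$ be either $H(y)$ or $\mathbb R^p$. In both cases $K(y)$ is closed and convex, and $K(y+Xb)=K(y)+b$. We show that the minimax risk over estimators with values in $K(y)$ is $R_*+\mathbb E\operatorname{dist}_\Sigma^2(\hat\beta^*,K(y))$.

For the upper bound, project $\hat\beta^*$ onto $K(y)$ in the norm $\|\cdot\|_\Sigma$. The displacement is a function of $r$ alone. It is therefore uncorrelated with $\hat\beta^*-\beta=w-\mathbb E[w\mid r]$, and the projected estimator has the stated constant risk.

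For the lower bound, we bound an average of the risk over $\beta$, so we may condition on any external randomness. Put $t=X^\dagger y=\beta+w$. The estimator then has the form $t-h(t,r)$ with $-h(t,r)\in K(r)$. Let $U_a$ be the Euclidean ball of radius $a>M$. Substituting $t=\beta+w$ gives
$$\sup_\beta R\ge\frac1{|U_a|}\int_{U_a}\mathbb E\|w-h(\beta+w,r)\|_\Sigma^2\,d\beta\ge\frac1{|U_a|}\int_{U_{a-M}}\mathbb E\big[\mathbf 1_{\|w\|\le M}\|w-h(t,r)\|_\Sigma^2\big]\,dt.$$

Let $w_M=\mathbb E[w\mid r,\|w\|\le M]$, taken to be zero if $\Pr(\|w\|\le M\mid r)=0$. For each $t$, the last integrand is at least $\mathbb E\Phi_M$, where
$$\Phi_M=\mathbb E\big[\mathbf 1_{\|w\|\le M}\|w-w_M\|_\Sigma^2\mid r\big]+\Pr(\|w\|\le M\mid r)\operatorname{dist}_\Sigma^2(-w_M,K(r)).$$
Letting $a\to\infty$ gives $\sup_\beta R\ge\mathbb E\Phi_M$. As $M\to\infty$, we have $w_M\to\mathbb E[w\mid r]$ almost surely, so Fatou's lemma gives
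$$\sup_\beta R\ge R_*+\mathbb E\operatorname{dist}_\Sigma^2(-\mathbb E[w\mid r],K(r)).$$
By (1), this distance equals $\operatorname{dist}_\Sigma(\hat\beta^*,K(y))$. ∎

## C PROOFS OF LEMMA 3.3 AND THEOREM 3.4

### C.1 Proof of Lemma 3.3 (Lifting)

Write $f_i(v)=F_i(v^2/2)$. For $v>0$,
$$-F_i'(v^2/2)=-f_i'(v)/v=\omega_i(v)f_i(v).$$
This also holds where $f_i(v)=0$, since $f_i'$ vanishes there. We claim that for every affine $\varphi:\mathbb R^p\to\mathbb R$,
$$
\begin{aligned}
&(2\pi)^p\int\varphi(b)\prod_iF_i\big(\tfrac12(y_i-x_i^\top b)^2\big)\,db\\
&\qquad=\sum_T\det(X_T)^2\varphi(\hat\beta_T)\int\prod_{i\in T}(-F_i')\big(\tfrac12\rho_i^2\big)\prod_{i\notin T}F_i\big(\tfrac12\rho_i^2\big)\,dB,
\end{aligned}\tag{7}
$$
where $T$ runs over the $p$-subsets with $X_T$ invertible. Both sides are linear in each $F_i$ separately.

*Exponentials.* Let $F_i(t)=e^{-d_it}$ with $d_i>0$. Put $D=\operatorname{diag}(d)$ and $G=X^\top DX$. For a constant $Q$,
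$$\sum_id_i(y_i-x_i^\top b)^2=Q+\|b-\hat\beta_D\|_G^2,\qquad \sum_id_i\rho_i^2=Q+\|b_1-\hat\beta_D\|_G^2+\|b_2\|_G^2+\|b_3\|_G^2.$$
The left side of (7) is thus $(2\pi)^{3p/2}e^{-Q/2}(\det G)^{-1/2}\varphi(\hat\beta_D)$. The right side is
$$(2\pi)^{3p/2}e^{-Q/2}(\det G)^{-3/2}\sum_Td^T\det(X_T)^2\varphi(\hat\beta_T).$$
By Lemma A.1 the sum equals $\det(G)\varphi(\hat\beta_D)$, so the two sides agree.

*Compactly supported functions.* Since $X$ has rank $p$, both $(1+\|b\|)e^{-\|y-Xb\|^2/2}$ and $e^{-\sum_i\rho_i^2/2}$ are integrable. Each side of (7) is therefore bounded in absolute value by a constant times $\prod_i\|F_i\|_*$. By multilinearity and Lemma A.2, (7) holds for all compactly supported $F_i\in C^1[0,\infty)$.

*Smooth profiles.* Choose nonnegative continuous functions $\chi_\nu$, compactly supported in $(0,\infty)$, that increase to $1$ there. Set
$$F_i^{(\nu)}(t)=\int_t^\infty\chi_\nu(s)(-F_i'(s))\,ds.$$
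These functions are covered by the previous step. On $(0,\infty)$, they increase to $F_i$, and their negative derivatives increase to $-F_i'$. Since no row of $X$ is zero, all arguments in (7) are positive almost everywhere. Dominated convergence applies on the left, and monotone convergence applies to each integral on the right. The case $\varphi=1$ shows that the limiting integrals are finite. This proves (7).

Taking $\varphi=1$ and $\varphi(b)=b_j$ gives the statement about the weights (2). Applying Lemma A.1 with $D=D(B)$ inside the integral rewrites the right side of (7) as $(2\pi)^pZ\int\varphi(\hat\beta_{D(B)})q(B)\,dB$. This gives the statement about $q$. ∎

### C.2 Proof of Theorem 3.4

A zero row contributes a constant factor that cancels from $m$, so we discard such rows. Leave the smooth profiles unchanged. For each other profile, replace $F_i$ by
$$F_i^{(\nu)}(t)=\int\eta_\nu(s)F_i(t+s)\mathbf 1_{t+s\le\nu}\,ds,$$
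where $\eta_\nu$ is a $C^\infty$ probability density supported in $[1/\nu,2/\nu]$. This function is $C^1$, nonincreasing, compactly supported, and at most $F_i$. It converges to $F_i$ at every continuity point in $(0,\infty)$.

The exceptional values of $b$ lie in countably many hyperplanes. Dominated convergence therefore gives $Z^{(\nu)}\to Z$ and $m^{(\nu)}\to m$. For large $\nu$, Lemma 3.3 places $m^{(\nu)}$ in the closed set $H(y)$, so $m\in H(y)$. ∎

## D PROOF OF THEOREM 3.5

Theorem 3.4 shows that (a) implies (b), and Lemma 3.1 shows that (b) and (c) are equivalent. It remains to derive (a) from (b).

For $s\ne0$, let $X$ have first column $(1,1/s,0,\dots,0)^\top$. For $2\le j\le p$, let its $j$th column be the $(j+1)$th coordinate vector. The first coordinate of every member lies between $y_1$ and $sy_2$. Put $u=y_1-sy_2=z_1-sz_2$. The Pitman integral factors over the coordinates, and the first coordinate of $\hat\beta^*$ is $sy_2-s\,\mathbb E[z_2\mid u]$. Hence (b) implies that
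$$-s\,\mathbb E[z_2\mid u]\ \text{ lies between $0$ and $u$ almost surely.}\tag{8}$$

*Unimodality.* Let $\phi\ge0$ be $C^\infty$ and compactly supported in $(0,\infty)$. By (8) and dominated convergence, as $s\to0$,
$$0\ge s\,\mathbb E[z_2\phi(z_1-sz_2)]=s\,\mathbb E[z_2]\,\mathbb E[\phi(z_1)]-s^2\,\mathbb E[z_2^2]\,\mathbb E[\phi'(z_1)]+o(s^2).$$
Since $s$ may have either sign, the linear term vanishes, and then $\int\phi'f\ge0$. So the distributional derivative of $f$ is nonpositive on $(0,\infty)$. For $\phi$ supported in $(-\infty,0)$, the inequalities reverse. We may therefore take $f$ nonincreasing on $(0,\infty)$ and nondecreasing on $(-\infty,0)$. In particular, $|v|f(v)\le1$.

*Symmetry.* Let $g_s$ be the density of $u$, and set
$$N_s(u)=\int vf(v)f(u+sv)\,dv.$$
By (8), $|sN_s(u)|\le|u|g_s(u)$ for almost every $u$. The function $N_s$ is continuous, because $vf(v)$ is bounded and translation is continuous in $L^1$. If $N_s(0)\ne0$, then $g_s(u)\ge c/|u|$ near zero for some $c>0$, which contradicts integrability. Hence $N_s(0)=0$ for every $s\ne0$.

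Put $f_\pm(v)=f(v)\pm f(-v)$. Adding the equations for $s$ and $-s$ gives
$$\int_0^\infty vf_-(v)f_+(sv)\,dv=0\qquad\text{for all }s>0.$$
Multiply by $s^{it}$, with $t$ real, and integrate over $s>0$. The double integral converges absolutely, and we obtain
$$\Big(\int_0^\infty v^{-it}f_-(v)\,dv\Big)\Big(\int_0^\infty v^{it}f_+(v)\,dv\Big)=0.$$
The second factor is continuous in $t$ and equals $1$ at $t=0$. So $\mathcal M(\zeta)=\int_0^\infty v^\zeta f_-(v)\,dv$ vanishes on a segment of the imaginary axis.

Because $f$ has finite variance, $\mathcal M$ is continuous on the strip $0\le\operatorname{Re}\zeta\le2$ and analytic inside it. Schwarz reflection across the segment and the identity theorem give $\mathcal M\equiv0$. Uniqueness of the Fourier transform in the variable $\log v$ now gives $f_-=0$ almost everywhere. ∎

## E PROOFS OF DISCUSSION RESULTS

### E.1 Proof of Proposition 4.1

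*Conditional moments.* Fix $y$ and $B$, and let $\Theta=\operatorname{diag}(\theta)=D(B)/(2L)$. Let $\Xi$ be diagonal with independent Bernoulli$(\theta_i)$ entries. By Lemma A.1 and the Cauchy–Binet formula, each of
$$\det(X^\top\Xi X),\qquad \operatorname{adj}(X^\top\Xi X)X^\top\Xi y,\qquad \operatorname{adj}(X^\top\Xi X)$$
is affine in each entry of $\Xi$. Their expectations are therefore obtained by replacing $\Xi$ with $\Theta$. When $X^\top\Xi X$ is singular, the second is zero and the third is positive semidefinite. It follows that (4) has normalizing constant $\det(X^\top\Theta X)$, and
$$\mathbb E[\hat\beta_T\mid y,B]=\hat\beta_{D(B)},\qquad \mathbb E[(X_T^\top X_T)^{-1}\mid y,B]\preceq(X^\top\Theta X)^{-1}\preceq\frac{2L}{\ell}(X^\top X)^{-1}.\tag{9}$$
Lemma 3.3 now gives $\mathbb E[\hat\beta_T\mid y]=\hat\beta^*$.

*A change of variables.* Replacing $y$ by $y+Xb$ shifts $b_1$ by $b$ and leaves the law of $T$ unchanged. We may thus generate $(B,T)$ using $r$ in place of $y$. On the orthogonal complement of the columns of $X$, the density of $r$ is proportional to the value of $Z$ at $y=r$. This factor cancels the $Z$ in $q$, and the determinant in $q$ cancels the normalizing constant of (4). So the joint density of $(r,B,T)$ is proportional to
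$$\det(X_T^\top X_T)\prod_{i\in T}\theta_if(\rho_i)\prod_{i\notin T}(1-\theta_i)f(\rho_i).$$
The map $(r,b_1)\mapsto\tilde z=r-Xb_1$ is a linear bijection onto $\mathbb R^n$, and $\rho_i^2=\tilde z_i^2+(x_i^\top b_2)^2+(x_i^\top b_3)^2$. Given $(b_2,b_3,T)$, the coordinates $\tilde z_i$ are therefore independent and symmetric.

To bound their variances, regard $g=f(\rho_i)$ and $\tilde\omega=\omega(\rho_i)$ as functions of $v=\tilde z_i$. Then $g'=-v\tilde\omega g$. The bounds on $\omega$ make $g$ bounded with Gaussian decay, so integration by parts gives
$$\int v^2\tilde\omega g=\int g.\tag{10}$$
For $i\in T$, the conditional variance is $\int g\big/\int\tilde\omega g\le1/\ell$. For $i\notin T$, since $1/2\le1-\theta_i\le1$, it is at most $2\int v^2g\big/\int g\le2/\ell$.

*The variance of a member.* Define the matrix $K_T$ by $K_Ty=X_T^\dagger y_T-X^\dagger y$. Then
$$K_TX=0,\qquad K_TK_T^\top=(X_T^\top X_T)^{-1}-(X^\top X)^{-1}.$$
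In particular, $K_Ty=K_T\tilde z$. Since $\hat\beta^*$ is the conditional mean of $\hat\beta_T$ given $y$, the variance bounds and (9) give
$$\mathbb E\|\hat\beta_T-\hat\beta^*\|_\Sigma^2\le\mathbb E\|\hat\beta_T-X^\dagger y\|_\Sigma^2=\mathbb E\|K_T\tilde z\|_\Sigma^2\le\frac{4L}{\ell^2}\operatorname{tr}\big(\Sigma(X^\top X)^{-1}\big).$$

Finally, (10) with $b_2=b_3=0$ bounds the Fisher information of $f$ by $\int v^2\omega^2f\le L$. The Cramér–Rao inequality for the unbiased estimator $\hat\beta^*$ yields $\operatorname{tr}(\Sigma(X^\top X)^{-1})\le LR_*$. Substituting into (3) completes the proof. ∎

### E.2 Proof of Theorem 4.2

The posterior mean is a convex combination of the posterior means conditional on the support of $\beta$. Conditioning on the support deletes columns of $X$, and an empty support gives the zero fit. We may therefore assume that each $\beta_j$ has a symmetric unimodal density $\pi_j$.

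Apply Theorem 3.4 to the design and response
$$A=\begin{bmatrix}X\\I_p\end{bmatrix},\qquad c=\begin{bmatrix}y\\0\end{bmatrix},$$
with profiles $f,\dots,f,\pi_1,\dots,\pi_p$. Assumption 3.2 holds almost surely, and its $m$ is the posterior mean. By Lemma A.1, the hull for this problem is generated by the fits on exactly $p$ rows of $A$.

Such a set of rows consists of examples $T$ and rows $S^c$ of $I_p$, with $|S|=|T|$. Its squared determinant is $\det(X_{TS})^2$, and its fit is $\hat\beta_{S,T}$. Here empty determinants equal one. This proves the first claim.

For (i) and (ii), recall that Section C.2 leaves Gaussian profiles unchanged, and that their weight functions are constant. So $m$ is a limit of mixtures of weighted least squares fits for $(A,c)$ in which each Gaussian row has weight equal to its inverse variance. It suffices to place each such fit in the required hull.

Let the weights be $d_i$ on the examples and $\lambda_j$ on the rows of $I_p$. By Lemma A.1, the fit is an average of the $\hat\beta_{S,T}$ with weights proportional to $d^T\lambda^{S^c}\det(X_{TS})^2$.

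In case (i), the $d_i$ are equal, so we can sum over $T$ with $S$ fixed. Lemma A.1 applied to $X_{[n]S}$ gives
$$\sum_{|T|=|S|}\det(X_{TS})^2\hat\beta_{S,T}=\det(X_{[n]S}^\top X_{[n]S})\,\hat\beta_{S,[n]}.$$
In case (ii), the $\lambda_j$ are equal, so we can sum over $S$ with $T$ fixed. Applying Lemma A.1 to $X_T^\top$ and transposing the resulting matrix identity gives
$$\sum_{|S|=|T|}\det(X_{TS})^2\hat\beta_{S,T}=\det(X_TX_T^\top)\,\hat\beta_{[p],T}.$$
In each display, the determinant on the right is the sum of the weights on the left. The regrouped average is therefore a convex combination of the required fits. ∎

### E.3 Proof of Proposition 4.3

As in (3), each risk is the Bayes risk plus $1/k$ times the expected conditional variance of one member.

In case (i), each $X\hat\beta_{S,[n]}$ is an orthogonal projection of $y$, so its squared norm is $\langle y,X\hat\beta_{S,[n]}\rangle$. The conditional variance is thus $\langle y-Xm,Xm\rangle$. We have $y-Xm=z+X(\beta-m)$, and $\beta-m$ is uncorrelated with functions of $y$. The expected conditional variance is therefore $\mathbb E\langle z,Xm\rangle$. The same two facts give
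$$\mathbb E\|X(\beta-m)\|^2=-\mathbb E\langle z,X(\beta-m)\rangle=\mathbb E\langle z,Xm\rangle,$$
which proves (5).

In case (ii), $XX^\dagger y=y$, so $\hat\beta_{[p],T}=X_T^\dagger X_TX^\dagger y$ is an orthogonal projection of $X^\dagger y$. The conditional variance is $\langle X^\dagger y,m\rangle-\|m\|^2$. Finally,
$$\mathbb E\langle X^\dagger y,m\rangle=\mathbb E\langle X^\dagger y,\beta\rangle=n\tau^2,\qquad \mathbb E\|m\|^2=p\tau^2-R_{\rm B},$$
which proves (6). ∎

## F PROOFS OF LEMMAS A.1 AND A.2

### F.1 Proof of Lemma A.1

The first identity is the Cauchy–Binet formula. For the second, let $A^{(j)}$ be $A$ with its $j$th column replaced by $c$. By Cramer's rule and Cauchy–Binet, the $j$th coordinate of the left side is
$$\det(A^\top DA^{(j)})=\sum_Id^I\det(A_I)\det(A_I^{(j)}).$$
Terms with singular $A_I$ vanish. For the others, $\det(A_I^{(j)})=\det(A_I)(A_I^{-1}c_I)_j$. ∎

### F.2 Proof of Lemma A.2

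The function $G(u)=F(-\log u)$ vanishes near zero, so it extends to an element of $C^1[0,1]$ with $G(0)=0$. Given $\varepsilon>0$, the Weierstrass theorem provides a polynomial $P$ with $P(0)=0$ and $|P'-G'|\le\varepsilon$ on $[0,1]$. Then $|P(u)-G(u)|\le\varepsilon u$. Hence both $P(e^{-t})-F(t)$ and its derivative are at most $\varepsilon e^{-t}$ in absolute value. ∎
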